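# The Price of Causality in Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal in Gaussian noise that some two-sided linear filter of half-width $m$ recovers with risk $\sigma\rho/\sqrt m$, and ask how well it can be recovered from the past alone. The answer is known for solutions of linear difference equations of small order. We show that no such structure is needed. If the signal does not explode, an explicit transformation of the filter gives a causal filter of the same length with risk $O(\sigma\rho^2/\sqrt m)$, uniformly in time and whatever the amplitude of the signal. This bound is optimal. We also determine the price of prediction and, for stationary signals, the gain from any amount of look-ahead. The analogous statement for images is false.

## 1 Introduction

A complex signal $(x_t)_{t\in\mathbb Z}$ is observed as
$$y_t=x_t+\sigma\zeta_t,$$
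where the $\zeta_t$ are i.i.d. circular Gaussian with $\mathbf E|\zeta_t|^2=1$. In *interpolation* one estimates $x_t$ from observations on both sides of $t$. In *filtering* only the observations up to time $t$ may be used.

Structure-blind recovery [1–4] replaces a model for the signal by the assumption that some unknown time-invariant filter recovers it well. Ostrovsky, Harchaoui, Juditsky and Nemirovski [1] call $x$ *$(m,\rho)$-simple* if a causal filter with $m+1$ taps has risk at most $\sigma\rho/\sqrt{m+1}$ at all times in $[-m,2m]$. In [1, Section 4] they compare the two tasks on shift-invariant subspaces of dimension $s$. Interpolation is always possible with $\rho=O(\sqrt s)$. Filtering is impossible for exploding signals, but it is possible with $\rho=O(s\sqrt{\ln ms})$ when the characteristic roots lie on the unit circle.

For such subspaces the picture is now well understood. The sharp order for filtering is $\rho\asymp s$; see Ostrovskii [5] and, in continuous time, Kós [6] and Erdélyi [7]. Zhang [8] recently found the order of the exponent in the corresponding extrapolation bound. All these results concern signals given by a recurrence of small order, which is the kind of assumption that structure-blind recovery is meant to avoid. This suggests a question that does not seem to have been raised:

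> *Can every non-exploding signal that is easy to interpolate also be filtered, and at what price?*

Classical theory suggests a negative answer, since the ratio of the causal and non-causal Wiener errors can be arbitrarily large. The comparisons we know of involve the peak signal-to-noise ratio [9], or the errors over a whole range of noise levels [10, 11]. We show that the finite length of the interpolating filter is enough to control the ratio. Our results are as follows.

- Causality multiplies the risk by at most $C\rho$. Prediction $d\le m$ steps ahead multiplies it by at most $C\rho\exp(C\rho^2\sqrt{d/m})$, when $\rho^4\le cm$.
- For stationary signals, a look-ahead of $\ell$ steps lowers the price to $C\min\{\rho,(m/(\ell+1))^{1/4}\}$.
- These bounds are optimal up to the constants.
- In the worst case over time, a look-ahead of $m/2$ steps does not lower the price. For images, the price is not bounded by any function of $\rho$.

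We first fix some notation.

**Filters.** Let $\mathbb C(\mathbb Z_a^b)$ be the space of sequences supported on $[a,b]$, and let $[\varphi*x]_t=\sum_\tau\varphi_\tau x_{t-\tau}$. Negative indices of $\varphi$ thus look into the future. We identify $\varphi$ with its symbol $\varphi(z)=\sum_\tau\varphi_\tau z^\tau$, so that $1$ is the identity filter. By $\|\cdot\|_p$ we always mean the $\ell_p$-norm of the coefficients.

**Risk.** The bias of $\varphi$ on $x$ is $b^\varphi=x-\varphi*x$. Its risk at time $t$ is
$$R_t(\varphi,x)=\big(\mathbf E|x_t-[\varphi*y]_t|^2\big)^{1/2}=\big(|b^\varphi_t|^2+\sigma^2\|\varphi\|_2^2\big)^{1/2}.$$
Throughout, $m\ge1$ is an integer. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Filtering and prediction of deterministic signals

Our only requirement on the signal is a growth condition.

**Assumption G.** *One has $x_t=O(e^{t/(2m)})$ as $t\to+\infty$.*

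Bounded and polynomially growing signals satisfy it. The constant implicit in $O(\cdot)$ enters none of the bounds.

**The causal version of a filter.** Given $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$, list the nonzero roots of the polynomial $z^m(1-\varphi(z))$. Reflect those lying inside the circle $|z|=e^{-1/m}$ across that circle, and keep the others. Call the resulting points $z_j$, and set
$$1-\psi(z)=\prod_j(1-z/z_j).$$
This is the classical minimum-phase conversion, performed on a slightly smaller circle. If $m\|\varphi\|_2^4$ exceeds a small constant, we take $\psi=1$ instead.

**Theorem 2.1.** *Let $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$ and $\rho=\max\{1,\sqrt m\|\varphi\|_2\}$. There is $\psi\in\mathbb C(\mathbb Z_0^{2m})$, depending only on $\varphi$ and $m$, such that for every $x$ satisfying Assumption G and every $t$,*
$$\|\psi\|_2\le C\rho\|\varphi\|_2,\qquad |b^\psi_t|\le C\rho\sup_{k\ge-2m}e^{-k/(2m)}|b^\varphi_{t+k}|.\tag{1}$$
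*In particular, $\sup_tR_t(\psi,x)\le C\rho\,\sup_tR_t(\varphi,x)$.*

The proofs for this section and the next are in Appendix B. The weights in (1) make the result local in time, as the definition of simplicity requires.

**Corollary 2.1.** *Let $\rho,A\ge1$, and let $L\ge2m\ln(A\sqrt m)$ be an integer. Suppose that some $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$ has $R_t(\varphi,x)\le\sigma\rho/\sqrt m$ for $-4m\le t\le4m+L$, and that $|x_t|\le A\sigma$ for $3m+L<t\le5m+L$. Then $x$ is $(2m,C\rho^2)$-simple.*

Hence the simplicity hypothesis in the guarantees for adaptive causal filters [1, 3] can be verified with a two-sided filter. The next corollary compares the two problems over all estimators, linear or not.

**Corollary 2.2.** *Let $\mathcal X$ be a convex set of signals satisfying Assumption G, invariant under shifts and under multiplication by unimodular scalars. Let $R_{\rm int}$ and $R_{\rm fil}$ be the minimax root-mean-square risks over $\mathcal X$ of estimating $x_0$ from $y_{-m},\dots,y_m$ and from $y_{-2m},\dots,y_0$, respectively. Then*
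$$R_{\rm fil}\le C\big(R_{\rm int}+\sqrt m\,R_{\rm int}^2/\sigma\big).$$

**Prediction.** A signal that can be interpolated can also be forecast.

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that $m\|\varphi\|_2^4\le c$, and let $1\le d\le m$. There is $\psi\in\mathbb C(\mathbb Z_d^{2m+d-1})$ for which (1) holds with $C\rho$ replaced by $C\rho\exp(C\rho^2\sqrt{d/m})$.*

Thus prediction costs no more than filtering up to the horizon $m/\rho^4$. For bounded $\rho$, the rate $m^{-1/2}$ persists a full window ahead.

## 3 Stationary signals and look-ahead

Let now $x$ be a centred second-order stationary process independent of the noise, with an arbitrary spectral measure. Let $I_m$ be the minimum of $\sigma^{-2}\mathbf E|x_0-[\varphi*y]_0|^2$ over $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$. Let $F_{m,\ell}$ be the same minimum over $\mathbb C(\mathbb Z_{-\ell}^{2m+\ell})$, that is, over filters with look-ahead $\ell$.

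**Theorem 3.1.** *For every stationary signal and every $0\le\ell\le m$,*
$$F_{m,\ell}\le C\min\Big\{1,\ \ I_m+mI_m^2,\ \ I_m\sqrt{\tfrac m{\ell+1}}\Big\}.$$

With $I_m=\rho^2/m$ and $1\le\rho^4\le m$, the bound starts to improve at a look-ahead of order $m/\rho^4$. It is attained for all $\ell$ at once, even against nonlinear estimators that see the entire past.

**Theorem 3.2.** *For each integer $1\le k\le m/8$ there is a stationary Gaussian signal with $I_m\le Ck/m$ and the following properties.*

*$1^o$. For $0\le\ell\le m$, every estimator $\widehat x_0$ based on $(y_t)_{t\le\ell}$ satisfies*
$$\mathbf E|\widehat x_0-x_0|^2\ge c\sigma^2\min\Big\{1,\ \frac{k^2}m,\ \frac k{\sqrt{m(\ell+1)}}\Big\}.$$

*$2^o$. If $k^2\le m/8$ and $1\le d\le m$, every estimator based on $(y_t)_{t\le-d}$ satisfies*
$$\mathbf E|\widehat x_0-x_0|^2\ge c\sigma^2\,\frac{k^2}m\,\exp\big(ck\sqrt{d/m}\big).$$

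The same example shows that the factors in Theorems 2.1 and 2.2 are optimal up to the constants; see the end of Appendix B.5.

## 4 Discussion

**Difference equations.** For $m\ge s$, a shift-invariant subspace of dimension $s$ is reproduced by some $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$ with $\|\varphi\|_2^2\le s/(m+1)$ [1, Section 4]. If its elements do not explode, Theorem 2.1 gives a causal reproducing filter of norm $O(s/\sqrt m)$. For $s^2\le cm$, Theorem 2.2 gives a predictor of norm $O(s/\sqrt m)\exp(Cs\sqrt{d/m})$. Up to constants, these special cases are discrete forms of the bounds in [5–8], and we claim no novelty for them. Our theorems extend them to arbitrary filters and to signals with nonzero bias.

**The growth assumption.** Let $[\varphi*x]_t=x_{t+m}/\sqrt m$. Let $x_{jm}=\sigma m^{j/2}$ for $j\ge0$, and $x_t=0$ otherwise. Then $R_t(\varphi,\pm x)\le\sigma\sqrt{2/m}$ for all $t$. Up to time $0$, however, $x$ and $-x$ differ only in the value $x_0=\pm\sigma$. Every causal estimator therefore has risk at least $c\sigma$ on one of them. So the exponent in Assumption G cannot be multiplied by $\ln m$.

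**Look-ahead in the worst case.** One might expect the gain in Theorem 3.1 to hold uniformly in time, as in Theorem 2.1. It does not.

**Proposition 4.1.** *Let $1\le\rho^4\le m/16$. There are $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$ and a bounded signal $x$ with $\sup_tR_t(\varphi,\pm x)\le\sqrt2\,\sigma\rho/\sqrt m$, such that every estimator of the value at time $0$ based on $(y_t)_{t\le m/2}$ has risk at least $c\sigma\rho^2/\sqrt m$ on $x$ or on $-x$.*

**Images.** On $\mathbb Z^2$, the analogue of $\rho=O(1)$ is $\|\varphi\|_2=O(1/m)$. Any bias bound like (1) would force $\psi$ to reproduce all bounded images that $\varphi$ reproduces. The next result shows that such a $\psi$ may reduce the noise by no more than a constant factor.

**Proposition 4.2.** *For every $m$ there is a filter $\varphi$ on $[-m,m]^2$ with $\|\varphi\|_2\le C/m$ and the following property. If a finitely supported filter $\psi$ on the half-plane $\{\tau_1\ge0\}$ reproduces all bounded solutions of $x=\varphi*x$, then $\|\psi\|_2^2\ge3/8$.*

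Both propositions are proved in Appendix C.

## 5 Conclusion

The passage from $\sqrt s$ for interpolation to $s$ for filtering, known for harmonic oscillations, is an instance of a general law. For non-exploding signals on $\mathbb Z$, causality at most squares the parameter $\rho$, up to a constant. We have not tried to optimize the constants. It would be interesting to know which conditions on an image restore such a law.

## A Preliminaries

Lengths, distances and integrals on the unit circle $\mathbb T$ are normalized so that $|\mathbb T|=1$. The first two groups of facts below are standard [12, Chapters I–III].

**Poisson integrals.** For $0\le r<1$, let $P_rf(z)$ be the harmonic extension of $f$ evaluated at $rz$, where $z\in\mathbb T$. With $\eta=1-r$, the kernel of $P_r$ is within constant factors of
$$\frac{\eta}{\eta^2+\operatorname{dist}(z,w)^2}.\tag{2}$$
For $f\ge0$, the maximal inequality states that $|\{\sup_rP_rf>a\}|\le Ca^{-1}\int f$.

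**Outer functions.** Let $f$ be real, integrable and bounded above, with Fourier coefficients $f_\tau$. Put
$$O_f(z)=\exp\Big(f_0+2\sum_{\tau\ge1}f_\tau z^\tau\Big).$$
Then $\ln|O_f(rz)|=P_rf(z)$. On $\mathbb T$ one has $O_f=e^{f+i\tilde f}$, where $\|\tilde f\|_2\le\|f\|_2$. A polynomial $H$ with $H(0)>0$ and no zeros in the open disc equals $O_{\ln|H|}$.

**Radial decay.** If such a polynomial has degree at most $2m$, then
$$\ln|H(rz)|\ge\ln|H(z)|-2m(1-r),\qquad z\in\mathbb T.\tag{3}$$
This is Rivlin's argument [13]: apply $|1-ra|\ge\frac{1+r}2|1-a|$, valid for $|a|\le1$, to each factor, and use $\ln\frac2{1+r}\le1-r$.

**Minimum-phase factor.** Let $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$, $\varphi\ne1$, and $h=1-\varphi$. Write $z^mh=BH$, where $B$ is a finite Blaschke product and $H$ is a polynomial as above, of degree at most $2m$. The *all-pass filter* $g=z^m\overline B$ satisfies
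$$H=gh,\qquad|g|=1\ \text{on }\mathbb T,\qquad g_\tau=0\ \text{for }\tau>m.$$

## B Proofs for Sections 2 and 3

### B.1 Proof idea

The causal filter $1-H/H_0$ has a small norm when the energy of $H$ is concentrated in its first coefficient. This can fail only because of deep dips of $|h|$. The dips lie on arcs of total length $O(\|\varphi\|_2^2)$, and (3), applied at the endpoints of these arcs, limits their average depth.

The bias of the causal filter is essentially $g*b^\varphi$, so we also need an $\ell_1$-bound on $g$. Working on a smaller circle damps the coefficients of $g$ beyond distance $m$. Within that distance, a single use of Cauchy–Schwarz would lose a factor $\rho$. We avoid the loss by bounding the energy of $g$ at every scale. The same estimate governs look-ahead.

### B.2 Energy of the minimum-phase factor

**Lemma B.1.** *Let $\varphi,h,H,g$ be as in Appendix A, and let $\varepsilon=\|\varphi\|_2^2$. For $0\le\ell\le m$,*
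$$\sum_{\tau>\ell}|H_\tau|^2+\sum_{|\tau|>\ell}|g_\tau|^2\le C\varepsilon\,\Theta(\ell),\qquad\Theta(\ell)=\min\Big\{1+m\varepsilon,\sqrt{\tfrac m{\ell+1}}\Big\}.\tag{4}$$
*Moreover, there is an absolute $\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$ one has $\ln|h|=v-u$, with*
$$\|v\|_2\le2\sqrt\varepsilon,\qquad u\ge0,\qquad\int u\le C\varepsilon(1+m\varepsilon).\tag{5}$$

*Proof.* Note that $\Theta(\ell)\ge1/\sqrt2$. For $\varepsilon>\varepsilon_0$, (4) follows from $\|H\|_2\le1+\sqrt\varepsilon$ and $\|g\|_2=1$. So let $\varepsilon\le\varepsilon_0$, and put
$$v=\ln\max\{|h|,\tfrac12\},\qquad u=v-\ln|h|\ge0.$$
Then $|e^v-1|\le|\varphi|$, whence $v\le|\varphi|$ and $|v|\le2|\varphi|$.

**$1^o$.** The open set $\Omega=\{z:\sup_rP_r(|\varphi|^2)(z)>1/4\}$ has $|\Omega|\le C\varepsilon$. Choose $\varepsilon_0$ so that this is at most $1/2$. Then $\Omega$ is a disjoint union of open arcs $\Gamma$ whose endpoints lie outside $\Omega$.

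Let $z\notin\Omega$. Letting $r\to1$ gives $|\varphi(z)|\le1/2$, so $|H(z)|\ge1/2$ and $u(z)=0$. By Cauchy–Schwarz, $P_rv(z)\le P_r|\varphi|(z)\le1/2$. Hence, by (3),
$$P_ru(z)=P_rv(z)-\ln|H(rz)|\le2+2m(1-r).$$
Take for $z$ an endpoint of $\Gamma$, and take $1-r=|\Gamma|$. The kernel (2) is then at least $c/|\Gamma|$ on $\Gamma$, so
$$\mu_\Gamma:=\int_\Gamma u\le C|\Gamma|(1+m|\Gamma|).\tag{6}$$
Summing over the arcs proves (5).

**$2^o$.** We claim that for every $\eta=1-r\in(0,1]$,
$$\int\min\{1,P_ru\}\le C\varepsilon(1+\sqrt{m\eta}).\tag{7}$$
The left side is at most $\sum_\Gamma J_\Gamma$, where $J_\Gamma=\int\min\{1,P_r(u\mathbb 1_\Gamma)\}$. If $m|\Gamma|\le1$, then $J_\Gamma\le\mu_\Gamma\le C|\Gamma|$ by (6). Otherwise $\mu_\Gamma\le Cm|\Gamma|^2$. At distance $\delta$ from $\Gamma$ we have $P_r(u\mathbb 1_\Gamma)\le C\eta\mu_\Gamma/\delta^2$, so
$$J_\Gamma\le|\Gamma|+2\int_0^\infty\min\{1,C\eta\mu_\Gamma/\delta^2\}\,d\delta\le|\Gamma|+C\sqrt{\eta\mu_\Gamma}\le C|\Gamma|(1+\sqrt{m\eta}).$$
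Summing over the arcs gives (7).

**$3^o$.** Let $Q=O_{-u}$. Since $|Q|\le1$, Parseval's identity gives
$$(1-r^{2\ell+2})\sum_{\tau>\ell}|Q_\tau|^2\le1-\sum_{\tau\ge0}r^{2\tau}|Q_\tau|^2=\int\big(1-e^{-2P_ru}\big)\le2\int\min\{1,P_ru\}.$$
Use this once with $r=0$ and (5), and once with $r=1-1/(\ell+1)$ and (7). In both cases $1-r^{2\ell+2}\ge1-e^{-2}$. We obtain $\sum_{\tau>\ell}|Q_\tau|^2\le C\varepsilon\Theta(\ell)$.

**$4^o$.** We have $H=QO_v$ and $|O_v-1|\le|e^v-1|+|\tilde v|$ on $\mathbb T$. Therefore $\|H-Q\|_2\le3\sqrt\varepsilon$. Also $g-H=g\varphi$, so $\|g-H\|_2=\sqrt\varepsilon$. Together with $3^o$, this proves (4). $\square$

### B.3 Proof of Theorems 2.1 and 2.2

We prove Theorem 2.2 first. If $\varphi=0$, take $\psi=0$. Otherwise set $\varphi'_\tau=e^{-\tau/m}\varphi_\tau$, and let $\varepsilon,H,g$ refer to $\varphi'$. Put $\beta=\varepsilon(1+m\varepsilon)$. Since $\varepsilon\le e^2\|\varphi\|_2^2$,
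$$\varepsilon\le C\rho^2/m,\qquad\beta\le C\rho^2\|\varphi\|_2^2\le C\rho^4/m.$$
For a small enough constant $c$ in the hypothesis, we also have $\varepsilon\le\varepsilon_0$ and $\beta<1$.

**$1^o$.** Let $K$ be the Taylor polynomial of $1/H$ of degree $d-1$. Write $\ln H=\sum_{\tau\ge0}a_\tau z^\tau$. By (5),
$$\sum_\tau|a_\tau|r^\tau\le\frac{2\|v\|_2}{\sqrt{1-r}}+\frac{2\int u}{1-r}\le1+\frac{C\beta}{1-r}.$$
The weighted $\ell_1$-norm on the left is submultiplicative. Hence $\|K\|_1\le r^{-d}\exp(1+C\beta/(1-r))$. The choice $r=\exp(-\sqrt{\beta/d})$ gives
$$\|K\|_1\le Ce^{C\sqrt{\beta d}}\le C\exp\big(C\rho^2\sqrt{d/m}\big).\tag{8}$$

**$2^o$.** The filter $\psi'=1-KH$ is supported on $[d,2m+d-1]$. There its coefficients agree with those of $-K(H-H_0)$. So (4) with $\ell=0$ gives $\|\psi'\|_2\le C\|K\|_1\sqrt\beta$. Define $\psi_\tau=e^{\tau/m}\psi'_\tau$. Then
$$\|\psi\|_2\le e^3\|\psi'\|_2\le C\|K\|_1\,\rho\|\varphi\|_2.$$

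**$3^o$.** Let $N(a)=\sum_\tau|a_\tau|e^{\tau/(2m)}$. We show that $N(g)\le C\rho$. First, $|g_0|\le1$. Next let $1\le2^j\le m$. By Cauchy–Schwarz and (4) with $\ell=2^j-1$, the block $2^j\le|\tau|<2^{j+1}$ contributes at most
$$C\,2^{j/2}\big(\varepsilon\sqrt{m/2^j}\big)^{1/2}\le C\rho\,(2^j/m)^{1/4}.$$
These contributions sum to at most $C\rho$. All remaining nonzero coefficients have $\tau<-m$. By (4) with $\ell=m$, they contribute at most $C\sqrt\varepsilon\,(\sum_{\tau<0}e^{\tau/m})^{1/2}\le C\rho$.

**$4^o$.** We have $1-\psi'=Kg\,(1-\varphi')$. Multiplying coefficients by $e^{\tau/m}$ respects convolution, so
$$1-\psi=G*(1-\varphi),\qquad G_\tau=e^{\tau/m}[Kg]_\tau.$$
Here $G_\tau=0$ for $\tau>2m$. Under Assumption G the series defining $G*x$ converges absolutely, and hence $b^\psi=G*b^\varphi$. It follows that
$$|b^\psi_t|\le N(Kg)\sup_{k\ge-2m}e^{-k/(2m)}|b^\varphi_{t+k}|.$$
Finally, $N(Kg)\le N(K)N(g)\le C\|K\|_1\rho$. With (8), this proves Theorem 2.2.

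If $m\|\varphi\|_2^4\le c$, Theorem 2.1 is the case $d=1$, in which $\|K\|_1\le C$ by (8). The filter is then the one described in Section 2. If $m\|\varphi\|_2^4>c$, the filter $\psi=1$ has no bias, and $\|\psi\|_2=1\le C\sqrt m\|\varphi\|_2^2\le C\rho\|\varphi\|_2$. $\square$

### B.4 Proof of Theorem 3.1

The identity filter gives $F_{m,\ell}\le1$. Let $\varphi$ attain $I_m$, so that $\varepsilon=\|\varphi\|_2^2\le I_m$. We may assume $\varphi\ne1$. Let $H,g$ refer to $\varphi$, and let $K$ be the Fejér mean of $\overline g$:
$$K_\tau=\big(1-|\tau|/(\ell+1)\big)_+\,\overline{g_{-\tau}}.$$
Then $|K|\le1$ on $\mathbb T$. By (4),
$$\|K-\overline g\|_2^2\le\sum_\tau\min\Big\{1,\frac{|\tau|}{\ell+1}\Big\}|g_\tau|^2=\frac1{\ell+1}\sum_{j=0}^\ell\sum_{|\tau|>j}|g_\tau|^2\le C\varepsilon\Theta(\ell).$$

Put $\psi=1-KH\in\mathbb C(\mathbb Z_{-\ell}^{2m+\ell})$. Since $\psi=g(\overline g-K)+Kg\varphi$, we have $\|\psi\|_2^2\le C\varepsilon\Theta(\ell)$. Moreover $|1-\psi|\le|1-\varphi|$ everywhere on $\mathbb T$. Integrating against the spectral measure shows that the mean squared bias of $\psi$ is at most that of $\varphi$. Thus $F_{m,\ell}\le I_m+C\varepsilon\Theta(\ell)$, which gives the claim. $\square$

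### B.5 Proof of Theorem 3.2

Take $\sigma=1$ and write $z=e^{2\pi i\theta}$ with $|\theta|\le1/2$. Let $n=\lfloor m/k\rfloor\ge8$ and $w=2/n$, so that $2k/m\le w\le4k/m$. Put $u=k\,\mathbb 1\{|\theta|\le w\}$, and let $x$ be circular Gaussian with spectral density $e^{2u}-1$. In this proof, $\beta=\int u=2kw\in[4k^2/m,\,8k^2/m]$.

**$1^o$. Interpolation.** Let $D$ be the probability density proportional to $\big(\frac{\sin\pi n\theta}{n\sin\pi\theta}\big)^{2k}$. It is a trigonometric polynomial of degree at most $m$. The ratio in brackets is at least $2/\pi$ for $|\theta|\le1/(2n)$, and its modulus is at most $1/(2n|\theta|)$ everywhere. Therefore
$$\int_{|\theta|>w}D\le4(\pi/8)^{2k}\le4e^{-k}.$$
Let the symbol of $\varphi$ be the convolution of $D$ with the indicator of $[-2w,2w]$. Then $\|\varphi\|_2^2\le4w$, and $|1-\varphi|\le4e^{-k}$ for $|\theta|\le w$. Hence $I_m\le36w\le Ck/m$.

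**$2^o$. Optimal errors.** We use the Wiener–Kolmogorov innovations [15]. With $Q=O_{-u}$, the process $\nu=Q*y$ is white with unit variance, and it has the same past as $y$. Estimating $x_0$ with look-ahead $\ell\ge0$ is equivalent to estimating $\zeta_0$, and $|\mathbf E\nu_\tau\overline{\zeta_0}|=|Q_\tau|$. Since everything is Gaussian, the least mean squared error over all estimators is
$$\mathcal E(\ell)=1-\sum_{\tau=0}^\ell|Q_\tau|^2.$$
Similarly, with $\gamma=1/Q=O_u$, the least prediction error is $\mathcal E(-d)=\sum_{0\le\tau<d}|\gamma_\tau|^2-1$.

**$3^o$. Look-ahead.** Let $\ell_*=\max\{m/k^2,\,k^2/m\}\in[1,m]$. For $T\ge\ell_*$, set $1-r^2=1/T$ and $\theta_*=k/\sqrt{mT}$, so that $1/T\le\theta_*\le1$. We claim that
$$\frac1T\sum_{j\ge0}r^{2j}\mathcal E(j)=1-\sum_{\tau\ge0}r^{2\tau}|Q_\tau|^2=\int\big(1-e^{-2P_ru}\big)\ge c\,\theta_*.\tag{9}$$
If $\theta_*\ge w$, then (2) gives $P_ru\ge c\beta/(T\theta_*^2)\ge c$ for $|\theta|\le\theta_*/2$. If $\theta_*<w$, the second expression is at least $1-\|Q\|_2^2=2w(1-e^{-2k})\ge\theta_*$. This proves (9).

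The sequence $\mathcal E(j)$ is nonincreasing. By Theorem 3.1, $\mathcal E(j)\le Ck/\sqrt{m(j+1)}$ for $0\le j\le m$. For $\ell_*\le\ell\le m$, take $T=M\ell$ in (9), with $M\ge1$, and split the sum at $j=\ell$:
$$\mathcal E(\ell)\ge\frac k{\sqrt{m\ell}}\Big(\frac c{\sqrt M}-\frac CM\Big).$$
A large absolute $M$ gives $\mathcal E(\ell)\ge ck/\sqrt{m\ell}$. For $\ell<\ell_*$ we get $\mathcal E(\ell)\ge\mathcal E(\lceil\ell_*\rceil)\ge c\min\{1,k^2/m\}$.

**$4^o$. Prediction.** Now $\beta\le1$. Put $\eta=\sqrt{\beta/d}$ and $X=\sqrt{\beta d}$, so that $w/2\le\eta\le1$. The coefficients of $\ln\gamma$ are at most $2\beta$ in modulus, whence
$$\sum_\tau|\gamma_\tau|e^{-\eta\tau}\le e^{4\beta/\eta}=e^{4X}.$$
For $r=e^{-5\eta}$ this gives $\sum_{\tau\ge d}|\gamma_\tau|r^\tau\le1$. On the other hand, (2) gives $|\gamma(r)|=\exp P_ru(1)\ge e^{cX}$. As $\gamma_0=e^\beta\le3$, we get $\sum_{1\le\tau<d}|\gamma_\tau|\ge e^{cX}-4$. By Cauchy–Schwarz and $d=X^2/\beta$,
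$$\mathcal E(-d)\ge\beta\Big(2+\frac{(e^{cX}-4)_+^2}{X^2}\Big)\ge c\beta e^{cX}.\qquad\square$$

**Deterministic signals.** Consider the oscillations $Ae^{2\pi i\theta t}$ with $|\theta|\le w$ and $A^2=\mathbf E|x_0|^2$. The filter $\varphi$ of $1^o$ has $\rho\le C\sqrt k$, and its squared risk on each of them is at most $36w$ at all times. The squared risk of any filter $\psi$, averaged over $\theta$, equals its mean squared error on the process $x$. So each lower bound of Theorem 3.2 holds for $\psi$ on one of these bounded signals. This proves the optimality of Theorems 2.1 and 2.2.

### B.6 Proof of the corollaries

**Corollary 2.1.** The hypothesis gives $\|\varphi\|_2\le\rho/\sqrt m$, and so $\|\varphi\|_1\le\sqrt3\rho$. Replace $x_t$ by zero for $t>5m+L$. The new signal satisfies Assumption G. Neither $b^\varphi_t$ for $t\le4m+L$ nor $b^\psi_t$ for $t\le4m$ has changed. For $t>4m+L$ we have $|b^\varphi_t|\le3\rho A\sigma$. Since $e^{-L/(2m)}\le1/(A\sqrt m)$, (1) gives $R_t(\psi,x)\le C\sigma\rho^2/\sqrt m$ for $-2m\le t\le4m$. $\square$

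**Corollary 2.2.** By Donoho's theorem [14], for a real linear functional on a convex set observed in Gaussian noise, the minimax affine squared risk is at most $5/4$ times the minimax squared risk. Apply it to $\operatorname{Re}x_0$. By symmetry we may drop the constant term of the estimator, which then has the form $\operatorname{Re}[\varphi*y]_0$ with $\varphi\in\mathbb C(\mathbb Z_{-m}^m)$.

By invariance under unimodular scalars, its maximal squared risk is $\sup_{\mathcal X}|b_0^\varphi|^2+\sigma^2\|\varphi\|_2^2/2$. By shift invariance, we thus find $\varphi$ with $R_t(\varphi,x)\le2R_{\rm int}$ for all $t$ and all $x\in\mathcal X$. Now apply Theorem 2.1, where $\rho\le1+2\sqrt mR_{\rm int}/\sigma$. $\square$

## C Proofs for Section 4

**Proof of Proposition 4.1.** Let $n\in(m/4,m/2]$ be a power of two, and let $J=\{m-n+1,\dots,m\}$. Take Rudin–Shapiro signs $(\epsilon_j)_{j\in J}$, for which $|\sum_j\epsilon_jz^j|\le\sqrt{2n}$ on $\mathbb T$ [16]. For $j\in J$ put
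$$\varphi_{-j}=\epsilon_j\rho/\sqrt{mn},\qquad b_j=\epsilon_j\sigma\rho/\sqrt m,$$
and let all other entries vanish. Then $\|\varphi\|_2=\rho/\sqrt m$, and $|\varphi(z)|\le\rho\sqrt{2/m}\le1/2$ on $\mathbb T$. The series
$$x=b+\varphi*b+\varphi*\varphi*b+\cdots$$
converges in $\ell_2$, and $x-\varphi*x=b$. This gives the stated risk of $\varphi$.

Since $J\subset(m/2,m]$, only the second term contributes at time $0$. So $x_0=\sigma\rho^2\sqrt n/m\ge\sigma\rho^2/(2\sqrt m)$. The $\ell_2$-norm of $x$ on $\{t\le m/2\}$ is at most
$$\|x-b\|_2\le2\rho\sqrt{2/m}\,\|b\|_2\le2\sigma\rho^2/\sqrt m\le\sigma/2.$$
The laws of the available observations under $x$ and $-x$ therefore have Kullback–Leibler divergence at most $1$. Le Cam's two-point bound gives a risk of at least $c|x_0|$. $\square$

**Proof of Proposition 4.2.** For $3/4\le\lambda<1$, consider the discrete Helmholtz equation on $\mathbb Z^2$:
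$$x_{t+e_1}+x_{t-e_1}+x_{t+e_2}+x_{t-e_2}=4\lambda x_t.\tag{10}$$

**$1^o$.** Let $S$ be the simple random walk started at $0$, and let $T_j$ be the first time when $\|S\|_\infty=j$. For $|\theta|\le\pi$, let $a(\theta)\in(0,1]$ solve $a+1/a=4-2\cos\theta$; then $a(\theta)\le e^{-c|\theta|}$. The function $a^{j-t_1}e^{i\theta t_2}$ is discrete harmonic and bounded on $\{t_1\le j\}$. By optional stopping, the position at which $S$ first meets the line $t_1=j$ has characteristic function $a(\theta)^j$. Its point probabilities are thus at most $C/j$. By symmetry, the same bound holds for those of $S_{T_j}$.

For $\lambda$ close to $1$, optional stopping also gives $x_t=\mathbf E[\lambda^{-T_j}x_{t+S_{T_j}}]$ for every solution of (10) and every $j\le m$. Averaging over the integers $j\in(m/2,m]$ defines a filter $\varphi$ on $[-m,m]^2$ that reproduces all solutions. As $\lambda\uparrow1$, it tends to a probability vector with entries at most $C/m^2$. Fix $\lambda<1$ so close to $1$ that $\|\varphi\|_2\le C/m$.

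**$2^o$.** Let $\psi$ be as in the statement, and put
$$p(z_1,z_2)=z_1^2-(4\lambda-z_2-z_2^{-1})z_1+1.$$
For $z_2\in\mathbb T$ near $1$, this polynomial has two distinct roots $z_1\in\mathbb T$. Each gives a bounded solution $z_1^{-t_1}z_2^{-t_2}$ of (10), so $1-\psi$ vanishes at both. Divide $1-\psi$ by $p$ as a polynomial in $z_1$. The two coefficients of the remainder are Laurent polynomials in $z_2$ that vanish on an arc, hence identically. So $\psi=1$ wherever $p=0$.

If $z_2\in\mathbb T$ and $\operatorname{Re}z_2\le0$, then $p$ has a root $z_1\in(0,1/2]$. Writing $\psi=\sum_{j\ge0}\psi_j(z_2)z_1^j$, we get by Cauchy–Schwarz
$$1=|\psi(z_1,z_2)|^2\le\tfrac43\sum_j|\psi_j(z_2)|^2.$$
Integrating over this half of the circle gives $\|\psi\|_2^2\ge3/8$. $\square$
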